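# THE COST OF ESTIMATING THE COVARIANCE MATRIX IN ISOTONIC RESPONSE SURFACE COMPUTATION WITH GAUSSIAN OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monotone response surface can be computed by projecting the simulated means at $m$ points onto the monotone vectors, in the metric given by their sample covariance matrix. The usual argument that projection reduces error requires the true covariance matrix. We determine the cost of estimating that matrix from $n>m$ Gaussian replications, with error measured in the norm weighted by the true inverse covariance. For every nontrivial partial order and every nonsingular covariance matrix, the projection has mean square error no larger than that of the sample mean, at every monotone surface, if and only if $n\ge m+2$. For the $r$'th moment of the error, the threshold is $n\ge m+r$. We also show that the error is stochastically no smaller than with a known covariance matrix, and that for $n\ge m+2$ its mean square is larger by a factor of at most $(n-2)/(n-m-1)$. The upper bounds hold for any closed convex constraint set containing the true mean.

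## 1 INTRODUCTION

Suppose that a monotone response surface is simulated at $m$ points using common random numbers. Lim and Glynn (2006) propose to estimate it by a quadratic program: among all monotone vectors, choose the one closest to the simulated means, with distance weighted by the inverse of their estimated covariance matrix. They support the proposal with a result of Barlow et al. (1972), by which the total weighted mean square error is reduced when the *true* covariance matrix supplies the weights. They expect the two estimators to be close, and their limit theorems assume a consistent covariance estimate.

With correlated simulations, however, there are $m(m+1)/2$ covariance parameters, and the number $n$ of replications or batches may be comparable to $m$. A projection in the wrong metric can move the estimate far from the truth. This paper asks how many replications are needed before the estimator that is actually computed does no harm, and how far it falls behind the one that knows the covariance matrix.

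For Gaussian output and the weighted total error, both questions have answers that do not depend on the partial order or the covariance matrix. The estimator does no harm in mean square exactly when $n\ge m+2$. It also does at least as well as the known-covariance estimator would with a random number of replications whose mean is $n-m+1$.

The analogous problem with $q$ linear *equality* constraints is classical. Estimating the covariance matrix then multiplies the mean square error by $(n-2)/(n-q-2)$. This appears in covariance adjustment (Rao 1967) and as the loss factor for control variates (Lavenberg and Welch 1981). The underlying beta distribution is familiar in array processing (Reed et al. 1974). With inequality constraints, the set of binding constraints depends on the sample covariance matrix, and the true mean need not satisfy them with equality, so the classical calculation does not apply.

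Perlman (1969) treats one-sided testing with an unknown covariance matrix, and we use his face-by-face approach to the null distribution in Section 4. Sengupta and Sen (1991) study the risk of the restricted maximum likelihood estimator, and of shrinkage versions of it, under orthant constraints. Freyberger and Kappenberg (2026) study the choice of projection metric under linear inequalities, in a limit in which the metric is consistently estimated. To our knowledge, the contraction inequality and the stochastic comparison proved here for general convex sets (Theorems 1 and 4) are new, as is the resulting exact threshold for arbitrary partial orders.

Section 2 formulates the problem. Section 3 shows that projection in a Wishart metric is a contraction in the mean of order $n-m$, and deduces that the threshold is sufficient. Section 4 shows that it is necessary, and extends it to the limit distribution of batch means. Section 5 gives the comparison with a known covariance matrix. Section 6 considers large numbers of points and reports some exact numerical values.

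## 2 PROBLEM FORMULATION AND BASIC APPROACH

Let $\theta_1,\ldots,\theta_m$ be distinct points of a partially ordered set, with $m\ge2$. Our goal is to estimate $\alpha=(\alpha(\theta_1),\ldots,\alpha(\theta_m))^\top$. Monotonicity means that $\alpha$ lies in the cone
$$\mathcal M=\{z\in R^m: z_i\le z_j \text{ whenever } \theta_i\preccurlyeq\theta_j\}.$$
We call the order nontrivial if at least two of the points are comparable. Most of our arguments use only convexity, so we allow a general constraint set $C$. A replication produces one output at each of the $m$ points.

**A1.** The replications $Y_1,\ldots,Y_n$ are independent $\mathcal N(\alpha,\Gamma)$ vectors, $\Gamma$ is positive definite, and $n\ge m+1$.

**A2.** The set $C\subseteq R^m$ is closed and convex, and $\alpha\in C$.

Let $\alpha_n$ be the sample mean (the "conventional estimator") and $\Gamma_n$ the sample covariance matrix. The condition $n\ge m+1$ is what makes $\Gamma_n$ invertible. For positive definite $A$, write $\|x\|_A=(x^\top A^{-1}x)^{1/2}$, and write $|x|$ for the Euclidean norm. Define
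$$\widehat\alpha_n=\arg\min_{z\in C}\|\alpha_n-z\|_{\Gamma_n},\qquad \widetilde\alpha_n=\arg\min_{z\in C}\|\alpha_n-z\|_{\Gamma}.$$
When $C=\mathcal M$, these are the solutions of programs (4) and (3) of Lim and Glynn (2006). Only $\widehat\alpha_n$ can be computed in practice. We compare the normalized errors
$$L=n^{1/2}\|\alpha_n-\alpha\|_\Gamma,\qquad \widehat L=n^{1/2}\|\widehat\alpha_n-\alpha\|_\Gamma,\qquad \widetilde L=n^{1/2}\|\widetilde\alpha_n-\alpha\|_\Gamma .$$
Here $EL^2=m$, and $\widetilde L\le L$ always. Our results concern this total error and the full sample covariance matrix. They do not address the error at an individual point, which is the subject of Lee (1981), or the variant in which $\Gamma_n$ is replaced by its diagonal.

We first standardize. Put
$$X=n^{1/2}\Gamma^{-1/2}(\alpha_n-\alpha),\qquad S=(n-1)\Gamma^{-1/2}\Gamma_n\Gamma^{-1/2}.$$
Then $X\sim\mathcal N(0,I)$, and $S$ is an independent Wishart matrix with law $W_m(n-1,I)$. In the proofs, we replace $C$ by $n^{1/2}\Gamma^{-1/2}(C-\alpha)$, which contains $0$. Let $\Pi_S$ be the projection onto $C$ in the norm $\|\cdot\|_S$, and let $\Pi$ be the Euclidean projection. Then
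$$L=|X|,\qquad \widehat L=|\Pi_SX|,\qquad \widetilde L=|\Pi X|.$$

Throughout, $s=n-m$. The symbol $\chi_j$ denotes the square root of a chi-square variable with $j$ degrees of freedom, and distinct such variables in one formula are independent. Set $\tau_0=1$ and
$$\tau_q=(1+\chi_q^2/\chi_{n-q}^2)^{1/2},\qquad 1\le q\le m-1 .$$
Thus $\tau_q^{-2}$ is Beta$((n-q)/2,q/2)$, and $\tau_q$ is stochastically increasing in $q$. Also, $E\tau_q^2=(n-2)/(n-q-2)$ when $n>q+2$.

We need two standard facts (Muirhead 1982, Theorems 3.2.10 and 3.2.12). Let $R^m=T\oplus N$ be an orthogonal decomposition with $\dim T=k$ and $\dim N=q$, and use subscripts for the corresponding blocks.

**W1.** $S_{NN}\sim W_q(n-1,I)$. Given $S_{NN}$, the rows of $S_{TN}$ are independent $\mathcal N(0,S_{NN})$. The Schur complement $S_{TT}-S_{TN}S_{NN}^{-1}S_{NT}$, whose inverse is $(S^{-1})_{TT}$, has law $W_k(n-1-q,I)$ and is independent of $(S_{NN},S_{TN})$.

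**W2.** If $A\sim W_k(f,I)$ with $f\ge k$, and $v$ is fixed, then $\|v\|_A$ has the law of $|v|/\chi_{f-k+1}$.

Our basic approach is to work with one face of a polyhedron at a time. Suppose that $C$ is a polyhedron and $F$ is a nonempty face, possibly $C$ itself. Let $T$ be the subspace parallel to $F$, let $N=T^\perp$, and let $b$ be the common $N$-component of the points of $F$. Let $K\subseteq N$ be the normal cone of $C$ at the points of the relative interior $F^\circ$.

A point $z\in C$ equals $\Pi_Sx$ exactly when $x-z=S\lambda$ for some $\lambda$ normal to $C$ at $z$. Hence $\Pi_Sx\in F^\circ$ if and only if
$$\lambda\triangleq S_{NN}^{-1}(x_N-b)\in K\quad\text{and}\quad b+x_T-S_{TN}\lambda\in F^\circ, \tag{1}$$
and in that case $\Pi_Sx=b+x_T-S_{TN}\lambda$. Note that (1) involves $S$ only through $(S_{NN},S_{TN})$.

A general closed convex set is the intersection of a decreasing sequence of polyhedra. For each $x$ and $S$, the projections onto these polyhedra converge to $\Pi_Sx$, because they are bounded and every limit point is a minimizer over $C$.

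## 3 COMPARISON WITH THE CONVENTIONAL ESTIMATOR

For a fixed $S$, the Euclidean Lipschitz constant of $\Pi_S$ can be arbitrarily large. Our first result shows that, on average over $S$, there is no expansion at all.

**Theorem 1** *Let $S\sim W_m(n-1,I)$ with $s=n-m\ge1$, and let $C$ be nonempty, closed and convex. For all $x,y\in R^m$,*
$$E|\Pi_Sy-\Pi_Sx|^{s}\le|y-x|^{s}. \tag{2}$$
*If $s\ge3$, then also*
$$E|\Pi_Sy-\Pi_Sx|^2+(s-2)E\|(y-\Pi_Sy)-(x-\Pi_Sx)\|_S^2\le|y-x|^2. \tag{3}$$

The idea is to differentiate along the segment from $x$ to $y$. The derivative is contracted in the random norm $\|\cdot\|_S$. Passing between that norm and the Euclidean one introduces a chi variable whose degrees of freedom are the same on every face.

**Proof** By polyhedral approximation and Fatou's lemma, we may assume that $C$ is a polyhedron. Put $e=y-x$ and $x_t=x+te$. By (1), the set of $t\in[0,1]$ with $\Pi_Sx_t\in F^\circ$ is an interval, on which $\Pi_Sx_t$ is affine with slope
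$$\Delta_F=e_T-S_{TN}S_{NN}^{-1}e_N\in T .$$
Define $\Delta(t)=\Delta_F$ when $\Pi_Sx_t\in F^\circ$. There are finitely many faces and $\Pi_S$ is continuous, so
$$\Pi_Sy-\Pi_Sx=\int_0^1\Delta(t)\,dt. \tag{4}$$
We have $e-\Delta_F=S\mu$ with $\mu=S_{NN}^{-1}e_N\in N$. Hence $\Delta_F^\top S^{-1}(e-\Delta_F)=0$, and
$$\|\Delta(t)\|_S^2+\|e-\Delta(t)\|_S^2=\|e\|_S^2. \tag{5}$$

Fix $t$ and a face $F$ of dimension $k\ge1$, and condition on $(S_{NN},S_{TN})$. This determines both $\Delta_F$ and the event $\{\Pi_Sx_t\in F^\circ\}$. Since $\Delta_F\in T$, W1 and W2 show that the conditional law of $\|\Delta_F\|_S$ is that of $|\Delta_F|/\chi_j$, where
$$j=(n-1-q)-k+1=s .$$
On a face of dimension zero, $\Delta_F=0$. For $0<r<s$, the moment $E\chi_s^{-r}$ is finite, and summing over the faces gives
$$E\|\Delta(t)\|_S^r=E|\Delta(t)|^r\,E\chi_s^{-r}.$$
By W2, we also have $E\|e\|_S^r=|e|^rE\chi_s^{-r}$. It now follows from (5) that $E|\Delta(t)|^r\le|e|^r$. Letting $r\uparrow s$ and using Fatou's lemma, we obtain
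$$E|\Delta(t)|^s\le|e|^s. \tag{6}$$
Since $s\ge1$, (2) follows from (4) and Jensen's inequality.

If $s\ge3$, then $E\chi_s^{-2}=1/(s-2)$. Taking expectations in (5) gives
$$E|\Delta(t)|^2+(s-2)E\|e-\Delta(t)\|_S^2=|e|^2 .$$
Integrating over $t$ and applying Jensen's inequality to each term yields (3). □

**Theorem 2** *Assume A1–A2. For $0<r\le n-m$,*
$$E\widehat L^r\le EL^r,$$
*with strict inequality if $r<n-m$ and $C\ne R^m$. If $n\ge m+2$, then*
$$E\widehat L^2\le m-\frac{n-m-2}{n-3}\,nE\|\alpha_n-\widetilde\alpha_n\|_\Gamma^2. \tag{7}$$

For a known covariance matrix, the Pythagorean inequality gives (7) with $\widetilde L$ on the left and with the fraction replaced by one. Thus (7) says how much of the classical guarantee survives.

**Proof** Since $\Pi_S0=0$, Theorem 1 and Jensen's inequality give $E|\Pi_Sx|^r\le|x|^r$ for every $x$. Averaging over $X$, which is independent of $S$, proves the first claim.

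Suppose that $r<s$ and $x\notin C$. Then $|\Pi x|<|x|$, so $|\Pi_Sx|<|x|$ for all $S$ near the identity. This event has positive probability. Hence either $|\Pi_Sx|$ is a constant smaller than $|x|$, or Jensen's inequality is strict. In both cases $E|\Pi_Sx|^r<|x|^r$. If $C\neq R^m$, then $P(X\notin C)>0$, which gives the strict inequality.

For $n=m+2$, (7) is the case $r=2$. Let $n\ge m+3$ and $x\notin C$, and write $x-\Pi x=Du$ with $D>0$ and $|u|=1$. Every $z\in C$ satisfies $u^\top(x-z)\ge D$. By the Cauchy–Schwarz inequality,
$$\|x-\Pi_Sx\|_S^2\ge D^2/(u^\top Su).$$
Since $u^\top Su\sim\chi^2_{n-1}$, the right-hand side has mean $D^2/(n-3)$. Applying (3) to the pair $0,x$ gives
$$E|\Pi_Sx|^2\le|x|^2-\frac{n-m-2}{n-3}|x-\Pi x|^2 .$$
This also holds for $x\in C$, and averaging over $X$ gives (7). □

The bound $E|\Pi_Sx|^s\le|x|^s$ holds for each value of the sample mean. By Markov's inequality, it follows that
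$$P\big(\widehat L>e^{t/(n-m)}L\,\big|\,\alpha_n\big)\le e^{-t},\qquad t>0 .$$
So the estimated metric can rarely inflate the error by more than a factor $1+O(1/(n-m))$, even when $\Gamma_n$ is a poor estimate of $\Gamma$.

## 4 ISOTONIC REGRESSION IN THE PRESENCE OF TIES

We now show that the range of $r$ in Theorem 2 cannot be enlarged for any nontrivial partial order or any covariance matrix. A constant response surface, for which $\mathcal M-\alpha=\mathcal M$, supplies the obstruction.

When $C-\alpha$ is a polyhedral cone, let $v_k$ be the probability that $\widetilde\alpha_n$ lies in the relative interior of a $k$-dimensional face of $C$. These are the conic intrinsic volumes of the standardized cone; see Amelunxen et al. (2014).

**Theorem 3** *Assume A1, and suppose that $C-\alpha$ is a polyhedral cone that contains a line and is not all of $R^m$. Then*
$$P(\widehat L\in\cdot\,)=\sum_{k=1}^m v_kP(\chi_k\tau_{m-k}\in\cdot\,). \tag{8}$$
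*Furthermore, $E\widehat L^r=EL^r$ for $r=n-m$. For $r>n-m$, we have $E\widehat L^r>EL^r$, where the left-hand side may be infinite.*

**Proof** Every face of the standardized cone has $b=0$ and dimension $k\ge1$. Fix a face and put $q=m-k$. The law of $(X_N,S_{NN})$ is invariant under simultaneous rotations of $N$. Hence, for $q\ge1$, the direction of $\lambda=S_{NN}^{-1}X_N$ is uniform and independent of
$$a=(1+X_N^\top S_{NN}^{-1}X_N)^{1/2}.$$
By W2, $a$ has the law of $\tau_q$. By W1, $X_T-S_{TN}\lambda=aZ$, where $Z$ is standard normal on $T$ and independent of $(X_N,S_{NN})$.

Since $K$ and $F$ are cones, the event (1) depends only on the directions of $\lambda$ and $Z$. It has probability $P(X_N\in K)P(X_T\in F^\circ)=P(\Pi X\in F^\circ)$, and it is independent of $a|Z|$. For $q=0$, the same conclusion holds with $a=1$. Summing over the faces proves (8).

Let $\Lambda(x)$ be the logarithm of Euler's gamma function at $x/2$, and put
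$$\eta(k)=\Lambda(k+r)+\Lambda(k+s-r)-\Lambda(k)-\Lambda(k+s),\qquad k>\max(0,r-s).$$
For $1\le k<m$, the moments of the chi and beta distributions give
$$E(\chi_k\tau_{m-k})^r=e^{\eta(k)-\eta(m)}\,EL^r$$
when $r<k+s$. The moment is infinite otherwise. For $k=m$, it equals $EL^r$.

If $r=s$, then $\eta$ vanishes identically, so every term of (8) has the same $r$'th moment as $L$. If $r>s$, then $k+s-r<k<k+s<k+r$, and the outer two numbers have the same sum as the inner two. Since $\Lambda'$ is strictly concave, $\eta'(k)<0$. Every term with $k<m$ therefore has a larger $r$'th moment than $L$. These terms have total weight at least $1/2$, because the cone lies in a half-space. □

Theorems 2 and 3 together settle our first question.

**Corollary 1** *Assume A1, and let $C=\mathcal M$ for a nontrivial partial order. Fix $\Gamma$ and $r>0$. Then $E\widehat L^r\le EL^r$ for every $\alpha\in\mathcal M$ if and only if $n\ge m+r$.*

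In mean square, therefore, the isotonic estimator loses at constant surfaces when $n=m+1$. It never loses when $n=m+2$, and it is strictly better at every monotone surface when $n\ge m+3$.

For $n\ge m+2$, (8) gives
$$E\widehat L^2=\sum_{k=1}^m v_k\,\frac{k(n-2)}{n-m+k-2}. \tag{9}$$
For a half-space with $\alpha$ on its boundary, $v_m=v_{m-1}=1/2$ and $nE\|\alpha_n-\widetilde\alpha_n\|_\Gamma^2=1/2$. Then (9) gives equality in (7), so the constant there is the best possible.

We conclude this section by removing the Gaussian assumption in the limit of a large computer budget $c$. Suppose that the output is divided into a fixed number $n\ge m+1$ of batches, with batch means $Y_{c,1},\ldots,Y_{c,n}$.

**A3.** As $c\to\infty$, the vectors $(c/n)^{1/2}(Y_{c,j}-\alpha)$, $1\le j\le n$, converge jointly in distribution to independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma$ is positive definite.

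This is the usual consequence of a functional central limit theorem; see Glynn and Iglehart (1990). The sample covariance of a fixed number of batches is not consistent, so this setting lies outside the limit theory of Lim and Glynn (2006). Let $\widehat\alpha_c$ be the isotonic estimator computed from the batch means and their sample covariance matrix.

**Proposition 1** *Assume A3 and $\alpha\in\mathcal M$. Suppose that $\alpha(\theta_i)=\alpha(\theta_j)$ for at least one pair of distinct comparable points. Then $c^{1/2}(\widehat\alpha_c-\alpha)\Rightarrow\widehat W$ for a random vector $\widehat W$. With $W\sim\mathcal N(0,\Gamma)$ and $r>0$,*
$$E\|\widehat W\|_\Gamma^r\le E\|W\|_\Gamma^r\quad\text{if and only if}\quad n\ge m+r .$$

**Proof** Let $\mathcal M_\alpha$ be the cone defined by those order constraints that $\alpha$ satisfies with equality. Solve the program for the rescaled batch means in A3, with constraint set $\mathcal M_\alpha$. The solution is a continuous function of these vectors wherever their sample covariance is nonsingular. It therefore converges in distribution to the estimator of Section 2, with mean zero and $C=\mathcal M_\alpha$.

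The slack in each omitted constraint grows like $c^{1/2}$. With probability tending to one, the solution thus satisfies all the constraints and equals $(c/n)^{1/2}(\widehat\alpha_c-\alpha)$. Hence $\widehat W$ exists, and $\|\widehat W\|_\Gamma$ has the law of $\widehat L$ for the cone $\mathcal M_\alpha$. This cone contains the constant vectors and is not all of $R^m$, so Theorems 2 and 3 apply. □

## 5 COMPARISON WITH THE KNOWN-COVARIANCE ESTIMATOR

When $m$ is large, $\widetilde\alpha_n$ can be far more accurate than $\alpha_n$, and we would like $\widehat\alpha_n$ to share that gain. Write $\le_{st}$ for the usual stochastic order.

**Theorem 4** *Assume A1–A2, and let $\tau$ be independent of $X$ with the law of $\tau_{m-1}$. Then*
$$\widetilde L\ \le_{st}\ \widehat L\ \le_{st}\ |\Pi(\tau X)|\ \le\ \tau\widetilde L. \tag{10}$$
*In particular, if $n\ge m+2$,*
$$E\widetilde L^2\le E\widehat L^2\le\frac{n-2}{n-m-1}\,E\widetilde L^2. \tag{11}$$

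The variable $|\Pi(\tau X)|$ is the error that the known-covariance estimator would have if the sample mean had covariance $\Gamma/(nB)$, where $B=\tau^{-2}$. Since $E(nB)=n-m+1$, estimating $\Gamma$ costs at most $m-1$ replications on average, in this sense.

Neither side of (10) can be improved over all convex sets. The lower bound is attained when $C$ is a $\|\cdot\|_\Gamma$-ball centered at $\alpha$. By (8), the upper bound is attained when $C$ is a line through $\alpha$.

The proof turns the noise on gradually. On each face, the estimated metric then acts like a faster increase in the noise level. The following lemma bounds the effect.

**Lemma 1** *Let $1\le q\le m-1$, and let $Z\sim\mathcal N(0,I_q)$ and $A\sim W_q(n-1,I)$ be independent. Let $K\subseteq R^q$ be a closed convex cone, and suppose that $b^\top\lambda\ge0$ for all $\lambda\in K$. Put*
$$\lambda_\sigma=A^{-1}(\sigma Z-b),\qquad a_\sigma=(\sigma^2+\lambda_\sigma^\top A\lambda_\sigma)^{1/2},\qquad p(a)=P(aZ-b\in K),$$
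*and let $a_\sigma'=da_\sigma/d\sigma$. For every measurable $g\ge0$,*
$$\int_0^1g(a)p(a)\,da\ \le\ E\int_0^1I(\lambda_\sigma\in K)\,g(a_\sigma)\,a_\sigma'\,d\sigma\ \le\ \int_0^\infty g(a)p(a)P(\tau_q>a)\,da .$$

**Proof** Call the middle expression $\mathcal I$. Below, $c_1$ and $c_2$ are positive constants that depend only on $n$ and $q$, and $du$ is the uniform probability measure on the unit sphere of $R^q$.

Given $A$, the vector $\lambda_\sigma$ has density $\sigma^{-q}\det(A)\,\phi_q((b+A\lambda)/\sigma)$, where $\phi_q$ is the standard normal density. Write $\lambda=tu$ with $t>0$ and $|u|=1$, and put $h=b^\top u$. Then $h\ge0$ for $u\in K$. Applying W1 to $A$ with the splitting $u^\perp\oplus Ru$, we have
$$Au=\gamma^2u+\gamma\xi,\qquad \det A=\gamma^2D .$$
Here $\gamma\sim\chi_{n-1}$, $\xi$ is standard normal on $u^\perp$, and $D$ is the determinant of a $W_{q-1}(n-2,I)$ matrix. These three are independent. When $q=1$, we take $\xi=0$ and $D=1$.

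Put $\ell=t\gamma$ and write $a=a_\sigma$. Then
$$a^2=\sigma^2+\ell^2,\qquad b+A\lambda=(h+\ell\gamma)u+(b-hu)+\ell\xi,$$
and
$$aa_\sigma'=\sigma+\lambda^\top Z=\frac{a^2+\ell h/\gamma}{\sigma}.$$
In particular, the integrand in $\mathcal I$ is non-negative, so the order of integration may be changed. Averaging over $\xi$ convolves two normal densities on $u^\perp$, with variances $\sigma^2$ and $\ell^2$. Averaging also over $D$, and using $t^{q-1}dt=\gamma^{-q}\ell^{q-1}d\ell$, we find
$$\mathcal I=c_1\int_Kdu\int_0^1d\sigma\int_0^\infty d\ell\int_0^\infty d\gamma\ \ g(a)\,\frac{a^2+\ell h/\gamma}{\sigma^2a^q}\,\ell^{q-1}\gamma^{n-q}e^{-Q/2},$$
where
$$Q=\gamma^2+\frac{(h+\ell\gamma)^2}{\sigma^2}+\frac{|b|^2-h^2}{a^2}.$$

Now put $\rho=\ell/\sigma$, $w=a\gamma/\sigma$ and $y=h\rho/a$. Direct expansion shows that
$$Q=(w+y)^2+|b|^2/a^2,\qquad a^2+\ell h/\gamma=a^2(w+y)/w .$$
Define
$$J(y)=\int_0^\infty w^{n-q-2}e^{-(w+y)^2/2}\,dw .$$
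Since $n-q\ge2$, an integration by parts gives
$$\int_0^\infty(a^2+\ell h/\gamma)\gamma^{n-q}e^{-Q/2}d\gamma=(n-q-1)\,a^2(\sigma/a)^{n+1-q}e^{-|b|^2/(2a^2)}J(y).$$
Change variables from $(\sigma,\ell)$ to $(a,\rho)$. We have $\sigma=a(1+\rho^2)^{-1/2}$ and $d\sigma\,d\ell=a(1+\rho^2)^{-1}da\,d\rho$, and the condition $\sigma<1$ becomes $1+\rho^2>a^2$. The powers of $a$ cancel, leaving the factor $\rho^{q-1}(1+\rho^2)^{-n/2}$. Up to a constant, this is the density of $\chi_q/\chi_{n-q}$. Letting $\rho$ denote a random variable with this law, we obtain
$$\mathcal I=c_2\int_0^\infty g(a)e^{-|b|^2/(2a^2)}\int_KE\big[J(h\rho/a)\,I(1+\rho^2>a^2)\big]\,du\,da. \tag{12}$$
To find $c_2$, take $b=0$, $K=R^q$ and $g(a)=I(a<1)$. Then $a_\sigma=\sigma a_1$ with $a_1\ge1$, so $\mathcal I=1$. Hence $c_2J(0)=1$.

We next evaluate the expectation in (12) without the indicator. Let $f=n-q$ and $\kappa\ge0$. The substitution $w=x/v$ gives
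$$\begin{aligned}
\int_0^\infty\!\!\int_0^\infty w^{f-2}v^{f-1}e^{-(w+\kappa/v)^2/2-v^2/2}\,dw\,dv
&=\int_0^\infty x^{f-2}\int_0^\infty e^{-(x+\kappa)^2/(2v^2)-v^2/2}\,dv\,dx\\
&=\sqrt{\pi/2}\ e^{-\kappa}\int_0^\infty x^{f-2}e^{-x}dx .
\end{aligned}$$
Consequently, $EJ(\kappa/\chi_f)=J(0)e^{-\kappa}$. Conditioning on $\chi_q$, we get
$$c_2EJ(h\rho/a)=Ee^{-h\chi_q/a}.$$
On the other hand, polar coordinates give
$$p(a)=\int_K\phi_q(b/a+\lambda)\,d\lambda=e^{-|b|^2/(2a^2)}\int_KEe^{-h\chi_q/a}\,du .$$
Thus, if the indicator is deleted from (12), the integrand in $a$ becomes exactly $g(a)p(a)$.

For $a<1$, the indicator equals one, which proves the lower bound. For every $a$, the indicator is non-decreasing in $\rho$, while $J(h\rho/a)$ is non-increasing because $h\ge0$. They are therefore non-positively correlated, so
$$E\big[J(h\rho/a)I(1+\rho^2>a^2)\big]\le EJ(h\rho/a)\,P(\tau_q>a).$$
This proves the upper bound. □

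**Proof of Theorem 4** Suppose first that $C$ is a polyhedron containing $0$. Let $\Psi$ be continuously differentiable and non-decreasing on $[0,\infty)$, with $\Psi(0)=0$ and with $\Psi'$ compactly supported. For each face $F$ of dimension at least one, define
$$g_F(a)=\frac2a\,E\big[\Psi'(|b|^2+|aX_T|^2)\,|aX_T|^2\,I(b+aX_T\in F^\circ)\big],\qquad p_F(a)=P(aX_N-b\in K).$$
Both functions are non-negative, and $p_F=1$ when $q=0$.

The path $a\mapsto\Pi(aX)$ starts at $0$ and is continuous and piecewise affine. By (1) with $S=I$, it equals $b+aX_T$ when $aX_N-b\in K$ and $b+aX_T\in F^\circ$. We integrate the derivative of $\Psi(|\Pi(aX)|^2)$, to which vertices contribute nothing. Since $X_N$ and $X_T$ are independent,
$$E\Psi(|\Pi(\zeta X)|^2)=\sum_F\int_0^\infty g_F(a)p_F(a)P(\zeta>a)\,da \tag{13}$$
for any positive random variable $\zeta$ independent of $X$.

We treat the path $\sigma\mapsto\Pi_S(\sigma X)$, $0\le\sigma\le1$, in the same way. The derivative of $\Psi(|\Pi_S(\sigma X)|^2)$ is bounded in absolute value by a constant times the speed of this path. By (6), the expected speed is at most $E|X|$, so Fubini's theorem applies.

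On the face $F$, the path equals $b+z_\sigma$, where
$$\lambda_\sigma=S_{NN}^{-1}(\sigma X_N-b),\qquad z_\sigma=\sigma X_T-S_{TN}\lambda_\sigma,\qquad z_\sigma'=X_T-S_{TN}S_{NN}^{-1}X_N .$$
Condition on $(X_N,S_{NN})$. By W1, the coordinates of $(z_\sigma,z_\sigma')$ form independent centered Gaussian pairs. In each pair, the first entry has variance $a_\sigma^2=\sigma^2+\lambda_\sigma^\top S_{NN}\lambda_\sigma$, and the covariance is $\sigma+\lambda_\sigma^\top X_N=a_\sigma a_\sigma'$. Hence
$$E[z_\sigma'\mid z_\sigma,X_N,S_{NN}]=(a_\sigma'/a_\sigma)\,z_\sigma .$$
The derivative to be integrated is $2\Psi'(|b|^2+|z_\sigma|^2)z_\sigma^\top z_\sigma'$, on the event that $\lambda_\sigma\in K$ and $b+z_\sigma\in F^\circ$. It follows that
$$E\Psi(|\Pi_SX|^2)=\sum_FE\int_0^1I(\lambda_\sigma\in K)\,g_F(a_\sigma)\,a_\sigma'\,d\sigma. \tag{14}$$

A face with $q=0$ has $a_\sigma=\sigma$ and contributes $\int_0^1g_F(a)\,da$. Every other face in the sum has $1\le q\le m-1$. Because $0\in C$, we have $b^\top\lambda\ge0$ for all $\lambda\in K$, so Lemma 1 applies. Recall that $1\le\tau_q\le_{st}\tau$. Comparing (14) term by term with (13), for $\zeta=1$ and for $\zeta=\tau$, gives
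$$E\Psi(|\Pi X|^2)\le E\Psi(|\Pi_SX|^2)\le E\Psi(|\Pi(\tau X)|^2).$$
Since $\Psi$ is bounded and continuous, polyhedral approximation extends this to every closed convex $C$ containing $0$. Letting $\Psi$ increase to the indicator of $(t^2,\infty)$ proves the two stochastic inequalities in (10).

Finally, for a polyhedron,
$$|\Pi(ax)|^2/a^2=|b|^2/a^2+|x_T|^2$$
on each affine piece of the path. This continuous function of $a$ is therefore non-increasing, and the property passes to general $C$ by approximation. Since $\tau\ge1$, we conclude that $|\Pi(\tau X)|\le\tau|\Pi X|$. Inequality (11) follows from $E\tau^2=(n-2)/(n-m-1)$. □

## 6 LARGE NUMBERS OF POINTS AND NUMERICAL RESULTS

Inequality (11) transfers any bound on $E\widetilde L^2$ to the estimator that can actually be computed. Under A1–A2, the two mean square errors are asymptotically equal whenever $n/m\to\infty$, uniformly in $\alpha$, $\Gamma$ and the partial order. They are within a constant factor as soon as $n/m$ is bounded away from one and $n\ge m+2$. The next result shows that the factor in (11) is asymptotically attained by ordinary monotonicity constraints. Let $H_m=1+1/2+\cdots+1/m$.

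**Proposition 2** *Assume A1 with $n\ge m+2$. Suppose that the points are totally ordered, $C=\mathcal M$, and $\alpha$ is constant. Suppose also that $\Gamma$ has equal variances and equal correlations. Then $E\widetilde L^2=H_m$, and*
$$\frac{n-2}{n-m-1+H_m}\le\frac{E\widehat L^2}{E\widetilde L^2}\le\frac{n-2}{n-m-1}.$$
*In particular, the ratio tends to $1/(1-\beta)$ if $m\to\infty$ and $m/n\to\beta<1$.*

**Proof** For such $\Gamma$, the estimator $\widetilde\alpha_n$ is the unweighted isotonic regression. Its number $V$ of distinct values depends only on the centered data, which are distributed as under independence. Thus $V$ has the law of the number of cycles in a uniform random permutation of $m$ objects (Barlow et al. 1972), and $v_k=P(V=k)$.

This is the law of a sum of independent Bernoulli variables with means $1,1/2,\ldots,1/m$. Hence $EV=H_m$ and $EV^2\le H_m^2+H_m$. The argument for (8), with $S=I$, shows that $E\widetilde L^2=EV$. By (9) and Jensen's inequality under the size-biased law of $V$,
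$$\frac{E\widehat L^2}{E\widetilde L^2}=\frac1{EV}\,E\frac{V(n-2)}{n-m-2+V}\ge\frac{n-2}{n-m-2+EV^2/EV}.$$
This gives the lower bound. The upper bound is (11). □

Table 1 evaluates (9) in the setting of Proposition 2 with $m=10$ points, the number used in the queueing experiment of Lim and Glynn (2006). The entries come from the formulas and not from simulation. The conventional estimator has $EL^2=10$, and the known-covariance estimator has $E\widetilde L^2=2.93$.

**Table 1: Normalized Total Mean Square Error for Ten Ordered Points**

| $n$ | 11 | 12 | 13 | 15 | 20 | 30 | 50 |
|---|---|---|---|---|---|---|---|
| $E\widehat L^2$ | $\infty$ | 10.00 | 7.92 | 6.16 | 4.67 | 3.84 | 3.40 |
| Upper bound in (11) | – | 29.29 | 16.11 | 9.52 | 5.86 | 4.32 | 3.60 |

With 11 replications, the quadratic program is well defined, but its solution has infinite mean square error, by (8). With 12, it exactly matches the conventional estimator. With 20, it achieves about three quarters of the reduction available to a simulator who knows the covariance matrix.
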